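\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\boldsymbol\Upsilon}
\newcommand{\Cyl}{\mathcal{FC}_b^\infty}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\gap}{\operatorname{\mathsf{gap}}}
\newcommand{\cost}{\operatorname{\mathsf{cost}}}
\newcommand{\W}{\mathsf W}
\newcommand{\Leb}{\mathsf{Leb}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[prop]{\bf Remark}
\allowdisplaybreaks

\begin{document}
\title[The Cost of a Spectral Gap]{Small Perturbations of the Poisson Process Can Have a Spectral Gap in Dimension $d\ge3$}
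\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{interacting Brownian motions, spectral gap, hyperuniformity, optimal transport}

\begin{abstract}
We prove that for $d\ge3$ and small $\lambda>0$, the points of the unit Poisson process in $\R^d$ can be moved so that the resulting stationary process has a Dirichlet form with spectral gap at least $\lambda$. The least mean square displacement needed is asymptotic to $c_d(2\lambda)^{(d-2)/2}$ as $\lambda\to0$, with an explicit $c_d$ dictated by the variance of linear statistics. No integrable displacement opens a gap when $d\le2$. Bounded displacements can open one when $d\ge5$, and cannot when $d\le3$. For $d\ge3$, a gap can also be opened at arbitrarily small cost in every unit-intensity factor of a Poisson process whose linear statistics have at most a constant times the Poisson variance.
\end{abstract}

\maketitle

\section*{}
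A point process in $\R^d$ is formally reversible for the system of Brownian particles
\begin{equation}\tag{IBM}
\diff X^i_t=\frac12\,\mathsf d\Bigl(X_t^i,\sum_{j\ne i}\delta_{X_t^j}\Bigr)\diff t+\diff B_t^i,\qquad i\in\mathbb N,
\end{equation}
where $\mathsf d$ is the logarithmic derivative of its law and the labels are forgotten. The Poisson process gives independent particles, and the $\mathsf{sine}_2$ process gives the infinite Dyson Brownian motion. Suzuki~\cite{Suz24} proved that neither system has a spectral gap, because slowly varying linear statistics have too large a variance compared with their energy. He concluded that examples with a gap must be sought among processes whose variance grows much more slowly than the Poisson variance, and suggested a link with hyperuniformity.

A planar example has since been found: the Ginibre process has a gap~\cite{Suz26}. Poincar\'e inequalities for finite planar Coulomb gases appear in \cite{Cha26,Ros26,BL26}. For $d\ge3$, uniform gaps for Coulomb gases are proved in \cite{BM26,GLNW26} in the mean-field scaling, which does not produce a stationary process in $\R^d$. Separately, transports that create or destroy hyperuniformity are studied in \cite{Gab04,DFHL24,KLLY25,LK26}. Hyperuniformity concerns linear statistics, whereas a spectral gap constrains every observable.

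This article asks how far a process without a gap is from one with a gap, and whether anything besides the variance of linear statistics contributes to the distance. For the Poisson process in dimension $d\ge3$ we compute the distance to leading order as the gap tends to zero, and find that nothing else contributes.

\subsection*{List of Notation}
\begin{itemize}
\item $Q=[0,1)^d$; $B_r$ for the ball of radius $r$ about $0$; $\hat f(k)=\int e^{-ik\cdot x}f(x)\diff x$;
\item $\U$ for the space of locally finite point measures on $\R^d$, with the vague topology. Sums over $x\in\gamma$ count multiplicity, $\gamma\pm x$ means $\gamma\pm\delta_x$, and $\gamma(\psi)=\int\psi\diff\gamma$;
\item $\Cyl$ for the {\it cylinder functions} $F(\gamma)=\Phi(\gamma(\psi_1),\dots,\gamma(\psi_k))$, where $\psi_i\in C_c^\infty(\R^d)$ and $\Phi\in C_b^\infty(\R^k)$;
\item $\Gamma(F)(\gamma)=\sum_{x\in\gamma}|\nabla_xF(\gamma)|^2$ for the {\it square field};
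\item {\it process} for a stationary point process in $\R^d$ of intensity one, and $\Pi$ for the Poisson process of intensity one;
\item $\E_X(F)=\frac12\EE\,\Gamma(F)(X)$ for the energy associated with a process $X$, and
\[
\gap(X)=\inf\Bigl\{\frac{\E_X(F)}{\Var F(X)}:\ F\in\Cyl,\ \Var F(X)>0\Bigr\};
\]
\item {\it plan} between stationary random measures $X$ and $Y$ for a random measure $q$ on $\R^d\times\R^d$ whose law is invariant under diagonal translations and whose marginals are distributed as $X$ and $Y$. As in \cite{EHJM23},
\[
\cost(q)=\EE\int_{Q\times\R^d}|x-y|^2\diff q,\qquad \W(X,Y)^2=\inf_q\cost(q).
\]
\end{itemize}
Let $\mathcal G_\lambda$ be the class of processes $Y$ such that $(\E_Y,\Cyl)$ is closable and $\gap(Y)\ge\lambda$. The closure is the Dirichlet form of the unlabelled dynamics (see \cite{MR00}), and its semigroup satisfies $\Var P_tF\le e^{-2\lambda t}\Var F$. If instead $\gap(Y)=0$, no closed extension of $(\E_Y,\Cyl)$ has a spectral gap.

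By truncation and Fatou's lemma, $\gap(Y)\ge\lambda>0$ implies
\begin{equation}\label{e:lin}
\Var Y(\psi)\le\frac1{2\lambda}\int|\nabla\psi|^2\diff x\qquad\text{for all Schwartz functions }\psi .
\end{equation}
This is the necessary condition used in \cite{Suz24}. We define the {\it cost of the gap $\lambda$} by
\[
\mathsf c(\lambda)=\inf\{\W(\Pi,Y)^2:\ Y\in\mathcal G_\lambda\},
\]
and write $\mathsf c_{\rm lin}(\lambda)\le\mathsf c(\lambda)$ for the infimum over all processes satisfying \eqref{e:lin}.

\begin{thm}\label{t:A}
\begin{enumerate}
\item If $d\le2$ and some plan between $\Pi$ and a process $Y$ satisfies $\EE\int_{Q\times\R^d}|x-y|\diff q<\infty$, then $\gap(Y)=0$. In particular $\mathsf c(\lambda)=\infty$ for all $\lambda>0$.
\item If $d\ge3$, then
\[
\lim_{\lambda\to0}\frac{\mathsf c(\lambda)}{(2\lambda)^{(d-2)/2}}
=\lim_{\lambda\to0}\frac{\mathsf c_{\rm lin}(\lambda)}{(2\lambda)^{(d-2)/2}}
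=c_d:=\frac{2\,|\mathbb S^{d-1}|}{(2\pi)^d\,d(d-1)(d-2)} .
\]
The limit is achieved along simple, isometry-invariant processes obtained by moving each point of $\Pi$.
\end{enumerate}
\end{thm}

In $\R^3$ this reads $\mathsf c(\lambda)\sim\sqrt{2\lambda}/(6\pi^2)$. The threshold dimension is higher if all displacements must be bounded.

\begin{thm}\label{t:B}
If $d\le3$ and some plan between $\Pi$ and a process $Y$ is supported in $\{|x-y|\le R\}$ for a constant $R$, then $\gap(Y)=0$. If $d\ge5$, then for every $\eps>0$ a process in $\bigcup_{\lambda>0}\mathcal G_\lambda$ is obtained by moving each point of $\Pi$ by at most $\eps$.
\end{thm}

The instability is not special to $\Pi$. A {\it Poisson factor} is the image of a Poisson process under a measurable map that commutes with translations.

\begin{thm}\label{t:C}
Let $d\ge3$. Let the process $X$ be a Poisson factor such that, for some $C<\infty$,
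\begin{equation}\label{e:V}
\Var X(\psi)\le C\int\psi^2\diff x\qquad\text{for all }\psi\in C_c^\infty(\R^d).
\end{equation}
For every $\eps>0$ there are $\lambda>0$ and $Y\in\mathcal G_\lambda$ with $\W(X,Y)<\eps$.
\end{thm}

For example, Theorem~\ref{t:C} covers the determinantal processes of intensity one with a translation-invariant Hermitian kernel, including the analogues of $\mathsf{sine}_2$ in $\R^d$, $d\ge 3$. They satisfy \eqref{e:V} with $C=1$ and are isomorphic to a Poisson process~\cite{Osa21}.

Our construction pushes each Poisson point by the smoothed Coulomb force of the others. The strength is tuned so that a long-wave compression of the input leaves the output almost at rest. The use of this force is not new: see gravitational allocation~\cite{CPPR10}, the repelled point process~\cite{HBL23}, and the linearisation of optimal matching~\cite{CLPS14,AST19}. The new point is a Poincar\'e inequality for all cylinder functions, with an asymptotically optimal constant. We prove it by a duality argument on Poisson space, in the spirit of the Helffer--Sj\"ostrand representation~\cite{HS94}. The cancellation fails in rare regions of every size, and the second-order term of the Skorokhod isometry absorbs their contribution.

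\section{Proof of Theorem~\ref{t:A}}

We use the following facts; for the last three see \cite{Las16}. Put $D_yG(\eta)=G(\eta+y)-G(\eta)$ and
\[
\delta\varphi=\sum_{y\in\Pi}\varphi(y;\Pi-y)-\int\varphi(y;\Pi)\diff y .
\]
We apply $\delta$ only to integrands that have compact support in $y$ and are bounded by a polynomial in the number of points in a compact set. The norm $\|\cdot\|$ is the $L^2$ norm with respect to the law of $\Pi$ and Lebesgue measure in all free spatial variables.
\begin{itemize}
\item {\bf (mass transport)} If the law of a random measure $m$ on $\R^d\times\R^d$ is invariant under diagonal translations, then $\EE\, m(Q\times\R^d)=\EE\, m(\R^d\times Q)$.
\item {\bf (Mecke formula)} $\EE\sum_{y\in\Pi}\varphi(y;\Pi-y)=\EE\int\varphi(y;\Pi)\diff y$. Consequently
\begin{equation}\label{e:dual}
\EE[G\,\delta\varphi]=\EE\int\varphi(y)\,D_yG\diff y .
\end{equation}
\item {\bf (Skorokhod isometry)}
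\begin{equation}\label{e:sko}
\EE(\delta\varphi)^2=\|\varphi\|^2+\EE\iint D_z\varphi(y)\,D_y\varphi(z)\diff y\diff z\le\|\varphi\|^2+\|D\varphi\|^2 .
\end{equation}
\item {\bf (chaos expansion)} The multiple integrals $I_n(\psi^{\otimes n})$, with $n\ge1$ and $\psi\in C_c^\infty$, span a dense subspace $\mathcal H$ of the centred square-integrable functions of $\Pi$. Moreover $I_n(\psi^{\otimes n})=\delta\bigl(\psi\, I_{n-1}(\psi^{\otimes(n-1)})\bigr)$.
\end{itemize}

We need a class slightly larger than $\Cyl$. Let $\mathcal C$ consist of the bounded $F:\U\to\R$ such that $F(\delta_{x_1}+\dots+\delta_{x_n})$ is $C^1$ on $(\R^d)^n$ for every $n$, and
\[
F(\gamma)=F(\gamma|_K),\qquad\Gamma(F)(\gamma)\le C\gamma(K)
\]
for some compact $K$ and some $C$. Both $F$ and $\Gamma(F)$ are then vaguely continuous. We say that $X$ satisfies $\mathrm P(\alpha)$ if $\Var F(X)\le\alpha\,\EE\,\Gamma(F)(X)$ for all $F\in\mathcal C$.

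\subsection*{The construction}
Let $d\ge3$. Fix three smooth functions:
\begin{itemize}
\item a real radial $a\in C_c^\infty(\R^d)$ with $|1-a(k)|\le|k|$;
\item a radial probability density $w\in C_c^\infty(B_2)$ that is positive on $\overline{B_1}$;
\item $\theta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
\end{itemize}
In the construction and in Proposition~\ref{p:main}, constants depend only on $d,a,w,\theta$. Note that $|\nabla w|^2\lesssim w$, because $w\ge0$ has bounded Hessian.

For small $\kappa>0$, define $A$ and $b$ by
\[
\hat A(k)=a(k/\kappa),\qquad b=-\nabla(-\Delta)^{-1}A .
\]
The field $b$ is odd and $|\nabla^jb(x)|\lesssim(\kappa^{-1}+|x|)^{1-d-j}$ for $j=0,1$. For $n\ge0$ put
\[
s_n=2^n/\kappa,\qquad\tau_n=s_n^{5/4-d/2}\le1,
\]
and define $b_n$ by $b_0+\dots+b_n=\theta(2|x|/s_n)\,b$. Then $b_n$ is odd and supported in $\overline{B_{s_n}}$. Let $w_n=s_n^{-d}w(\cdot/s_n)$, and let $f_n=(b_n/s_n,\,w_n)$, with values in $\R^{d+1}$. We have
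\begin{equation}\label{e:f}
|f_n|+s_n|\nabla f_n|\lesssim s_n^{-d}\one_{B_{2s_n}},\qquad s_n^2|\nabla f_n|^2\lesssim s_n^{-d}w_n .
\end{equation}
For $\eta\in\U$ and $\xi\in\R^{d+1}$ set
\begin{gather*}
\xi_n(x;\eta)=\sum_{y\in\eta}f_n(x-y)-\int f_n,\qquad
\Theta_n(\xi)=\theta(|\xi|/\tau_n)\,(\xi^1,\dots,\xi^d),\\
u_n(x;\eta)=s_n\Theta_n(\xi_n(x;\eta)),\qquad u=\sum_{n\ge0}u_n .
\end{gather*}
Thus $u_n=b_n*\eta$ unless the force or the density at scale $s_n$ is atypical. Also $|\nabla\Theta_n|\lesssim1$ and $|\nabla^2\Theta_n|\lesssim\tau_n^{-1}$. The perturbed process is
\[
T\Pi=\sum_{x\in\Pi}\delta_{Tx},\qquad Tx=x+u(x;\Pi-x).
\]
The rule commutes with isometries.

\begin{prop}\label{p:main}
Let $d\ge3$ and let $\kappa$ be small. The series $u(0;\Pi)$ converges almost surely and in $L^2$, and
\begin{equation}\label{e:cost}
\EE|u(0;\Pi)|^2=\kappa^{d-2}\Bigl(\frac1{(2\pi)^d}\int\frac{a(k)^2}{|k|^2}\diff k+o(1)\Bigr)\qquad(\kappa\to0).
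\end{equation}
The process $T\Pi$ satisfies $\mathrm P\bigl((\kappa^{-1}+C\kappa^{1/4})^2\bigr)$.
\end{prop}

\begin{proof}
{\it Step 1: the displacement.} By \eqref{e:f}, $\EE|\xi_n|^2\lesssim s_n^{-d}$ and $\EE|\xi_n|^4\lesssim s_n^{-2d}$. Hence
\[
\EE|u_n|^2\lesssim s_n^{2-d},\qquad
\EE|u_n-b_n*\Pi|^2\le s_n^2\tau_n^{-2}\,\EE|\xi_n|^4\lesssim s_n^{-d-1/2}.
\]
The first bound gives the convergence. The second shows that $(\EE|u|^2)^{1/2}=\|b\|_{L^2}+O(\kappa^{d/2+1/4})$, and Plancherel's theorem gives \eqref{e:cost}. By the Mecke formula and mass transport, $T\Pi$ is well defined and has intensity one.

Let $T_N$ be defined like $T$, with $u^N=u_0+\dots+u_N$ in place of $u$. For $\psi\in C_c^1$, mass transport gives
\begin{equation}\label{e:conv}
\EE|T_N\Pi(\psi)-T\Pi(\psi)|\le2\,|\operatorname{supp}\psi|\,\|\nabla\psi\|_\infty\,\EE|u^N(0;\Pi)-u(0;\Pi)|\longrightarrow0 .
\end{equation}
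Fix $F\in\mathcal C$. By \eqref{e:conv}, $T_N\Pi\to T\Pi$ vaguely in probability, and the numbers of points in a compact set are uniformly integrable. Therefore $H_N:=F(T_N\Pi)$ tends to $F(T\Pi)$ in $L^2$, and $\EE\,\Gamma(F)(T_N\Pi)\to\EE\,\Gamma(F)(T\Pi)$.

\smallskip
{\it Step 2: duality.} Take $G\in\mathcal H$ with $\EE G^2=1$. By the chaos expansion, $G=\delta v$, where $v(y)=\sum_j\psi_j(y)G_j$ is a finite sum, $\psi_j\in C_c^\infty$, and each $G_j$ is a polynomial in compactly supported linear statistics. In addition $D_zv(y)$ is symmetric in $(y,z)$, so equality holds in \eqref{e:sko}. Put
\[
U=\nabla(-\Delta)^{-1}v .
\]
This field is smooth and square integrable, since $d\ge3$, and $\dv U=-v$. By Plancherel's theorem,
\begin{equation}\label{e:U}
\|\nabla U\|^2+\|\nabla DU\|^2=\|v\|^2+\|Dv\|^2=1,
\end{equation}
where $\nabla$ acts on the spatial argument of $U$.

The map $T_N$ has bounded displacement and finite range. So $y\mapsto D_yH_N$ is $C^1$ with compact support. By \eqref{e:dual}, integration by parts and the Mecke formula,
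\[
\EE[GH_N]=\EE\int U(y)\cdot\nabla_yH_N(\Pi+y)\diff y=\EE\sum_{y\in\Pi}U(y;\Pi-y)\cdot\nabla_yH_N(\Pi).
\]
The last sum is the derivative of $H_N$ when each $y\in\Pi$ moves with velocity $U(y;\Pi-y)$. By the chain rule, $T_Nx$ then moves with velocity $V_N(x;\Pi-x)$, where
\begin{gather*}
V_N(x;\eta)=U(x;\eta)+\sum_{n\le N}\sum_{y\in\eta}M_n(x,y;\eta-y)\bigl[U(x;\eta)-U(y;\eta-y+x)\bigr],\\
M_n(x,y;\zeta)=s_n\nabla\Theta_n\bigl(\xi_n(x;\zeta+y)\bigr)\,\nabla f_n(x-y).
\end{gather*}
The Cauchy--Schwarz inequality and the Mecke formula now give
\begin{equation}\label{e:GH}
|\EE[GH_N]|\le\|V_N\|\,\bigl(\EE\,\Gamma(F)(T_N\Pi)\bigr)^{1/2}.
\end{equation}

\smallskip
{\it Step 3: the main term.} Let $W(x,y;\zeta)=U(x;\zeta)-U(y;\zeta)$. With $\zeta=\eta-y$, the square bracket in $V_N$ equals
\[
W(x,y;\zeta)+D_yU(x;\zeta)-D_xU(y;\zeta).
\]
At $\eta=\Pi$, the $n$-th term of $V_N$ is therefore $L_n+R_n^1+R_n^2+R_n^3$, where
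\begin{align*}
L_n(x)&=\int\nabla b_n(x-y)\,W(x,y;\Pi)\diff y,\\
R_n^1(x)&=\int\bigl(M_n(x,y;\Pi)-\nabla b_n(x-y)\bigr)W(x,y;\Pi)\diff y,\\
R_n^2(x)&=\delta\bigl(M_n(x,\cdot)\,W(x,\cdot)\bigr),\\
R_n^3(x)&=\sum_{y\in\Pi}M_n(x,y;\Pi-y)\bigl[D_yU(x;\Pi-y)-D_xU(y;\Pi-y)\bigr].
\end{align*}
Since $\int\nabla b_n=0$, we have $L_n=-b_n*\dv U=b_n*v$. The series $\sum b_n$ converges to $b$ in $L^2$, and $b*v=-A*U$. Hence $U+\sum_{n\le N}L_n$ converges in norm to $U-A*U$. As $|\hat U|=|\hat v|/|k|$ and $|1-a(k/\kappa)|\le|k|/\kappa$,
\begin{equation}\label{e:mainterm}
\|U-A*U\|\le\kappa^{-1}\|v\|\le\kappa^{-1}.
\end{equation}

\smallskip
{\it Step 4: the remainders.} Write $s=s_n$ and $\tau=\tau_n$. Integrating $\nabla U$ along segments and using \eqref{e:U}, we get
\begin{equation}\label{e:W}
\iint_{|x-y|\le2s}\EE\Bigl[|W(x,y)|^2+\int|D_zW(x,y)|^2\diff z\Bigr]\diff x\diff y\lesssim s^{d+2}.
\end{equation}

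We have $M_n(x,y;\Pi)=\nabla b_n(x-y)$ unless $|\xi_n(x;\Pi+y)|>\tau$. For small $\kappa$, the latter forces $|\xi_n(x;\Pi)|>\tau/2$, by \eqref{e:f}. Thus
\[
|R_n^1(x)|^2\lesssim\one_{\{|\xi_n(x;\Pi)|>\tau/2\}}\;s^{-d}\int_{|x-y|\le2s}|W(x,y)|^2\diff y .
\]
We use the following estimate, proved at the end of this section. For every polynomial $Z$ in bounded, compactly supported linear statistics,
\begin{equation}\label{e:form}
\EE\bigl[\one_{\{|\xi_n(x;\Pi)|>\tau/2\}}Z^2\bigr]\lesssim s^{-d}\tau^{-2}\bigl(\|Z\|^2+\|DZ\|^2\bigr).
\end{equation}
Applying it to the components of $W(x,y)$ and using \eqref{e:W}, we obtain
\[
\|R_n^1\|^2\lesssim s^{2-d}\tau^{-2}=s^{-1/2}.
\]

Next, $M_n$ vanishes for $|x-y|>2s$. By \eqref{e:f} and the bounds on $\Theta_n$, for every configuration,
\[
|M_n|\lesssim s^{-d},\qquad\int|D_zM_n|^2\diff z\lesssim s^{-3d}\tau^{-2}\le s^{-2d}.
\]
Since $D_z(M_nW)=(D_zM_n)W+M_n(\,\cdot\,;\Pi+z)D_zW$, the estimates \eqref{e:sko} and \eqref{e:W} give $\|R_n^2\|^2\lesssim s^{2-d}$.

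Finally, $R_n^3(x)=0$ unless $|\xi_n(x;\Pi)|\le2\tau$. In that case $w_n*\Pi(x)\le3$, so \eqref{e:f} gives $\sum_{y\in\Pi}|M_n(x,y;\Pi-y)|^2\lesssim s^{-d}$. By Cauchy--Schwarz and the Mecke formula,
\[
\|R_n^3\|^2\lesssim s^{-d}\iint_{|x-y|\le2s}\EE|D_yU(x)|^2\diff x\diff y
\lesssim s^{2-d}\,\EE\iint\frac{|D_yU(x)|^2}{|x-y|^2}\diff x\diff y\lesssim s^{2-d}.
\]
The last step is Hardy's inequality in $x$, followed by \eqref{e:U}.

Together with \eqref{e:mainterm}, these bounds yield
\[
\limsup_{N\to\infty}\|V_N\|\le\kappa^{-1}+C\sum_ns_n^{-1/4}\le\kappa^{-1}+C'\kappa^{1/4}.
\]
Let $N\to\infty$ in \eqref{e:GH} and take the supremum over $G$.
\end{proof}

The next lemma provides closability, and shows that a Poincar\'e inequality survives further local moves. Give the points of a configuration marks $m_x\in[0,1]$. An {\it $L$-rule} assigns to each point $x$ a vector $z(x)$, covariantly under translations, so that:
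\begin{itemize}
\item $z(x)$ is uniformly bounded, and depends only on the points and marks within a fixed distance of $x$;
\item on finite configurations, the map $(x,m_x)_x\mapsto(z(x))_x$ is $C^1$, and its differential has Euclidean operator norm at most $L$.
\end{itemize}
Let $j$ be the probability density proportional to $(1-|x|^2)_+^3$. It has finite Fisher information. Being log-concave, it satisfies a Poincar\'e inequality with some constant $C_0$.

\begin{lem}\label{l:rule}
Let the process $X$ satisfy $\mathrm P(\alpha)$, let $z$ be an $L$-rule, and let $h>0$. Give the points of $X$ independent uniform marks $m_x$ and independent vectors $\zeta_x$ of density $j$. Let $Y$ consist of the points $y_x=x+z(x)+h\zeta_x$. Then $Y$ is simple, and $Y\in\mathcal G_\lambda$ for
\[
\frac1{2\lambda}=\alpha(1+L)^2+L^2+C_0h^2 .
\]
\end{lem}

\begin{proof}
Let $F\in\Cyl$ and $H(X)=\EE[F(Y)\mid X]$. By the chain rule,
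\[
\Gamma(H)(X)\le(1+L)^2\,\EE[\Gamma(F)(Y)\mid X],
\]
and $H\in\mathcal C$. Given $X$, the variable $F(Y)$ depends on finitely many $m_x$ and $\zeta_x$. Tensorising their Poincar\'e inequalities gives
\[
\Var(F(Y)\mid X)\le(L^2+C_0h^2)\,\EE[\Gamma(F)(Y)\mid X].
\]
The law of total variance proves that $\gap(Y)\ge\lambda$. In particular $Y(K)\in L^2$ for compact $K$, by \eqref{e:lin}.

For a vector field $\phi\in C_c^\infty(\R^d;\R^d)$, put $\nabla_\phi F=\sum_y\phi(y)\cdot\nabla_yF$. Integration by parts in the $\zeta_x$ gives $\EE\nabla_\phi F(Y)=\EE[F(Y)S_\phi]$, where
\[
S_\phi=-\sum_{x\in X}\bigl(\dv\phi(y_x)+h^{-1}\phi(y_x)\cdot\nabla\log j(\zeta_x)\bigr).
\]
Given $X$ and the marks, the summands are independent and centred, with bounded second moments. They vanish for $x$ outside a compact set. Hence $S_\phi\in L^2$. If cylinder functions $F_n$ tend to $0$ in $L^2$, then for every $G\in\Cyl$,
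\[
\EE[G\,\nabla_\phi F_n]=\EE[F_n(GS_\phi-\nabla_\phi G)]\longrightarrow0 .
\]
The fields $G(\gamma)\phi(y)$ span a dense subspace of the square-integrable vector fields. Thus $0$ is the only possible $L^2$ limit of $\nabla F_n$, which is closability. The process is simple because the $\zeta_x$ have a density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:A}]
For $d\ge3$, polar coordinates give
\begin{equation}\label{e:cd}
c_d=\frac1{(2\pi)^d}\int\frac{(1-|k|)_+^2}{|k|^2}\diff k .
\end{equation}

{\it Upper bound in (2).} Fix $\eps>0$. Mollifying the $1$-Lipschitz profile $r\mapsto\min\{1,(1+\eps'-r)_+\}$, with $\eps'$ small, gives an admissible $a$ such that $(2\pi)^{-d}\int a^2|k|^{-2}\le c_d+\eps$. Put $\kappa=(1+\eps)\sqrt{2\lambda}$, and apply Lemma~\ref{l:rule} to $T\Pi$ with $z=0$ and $h=\kappa^d$. For small $\lambda$,
\[
(\kappa^{-1}+C\kappa^{1/4})^2+C_0\kappa^{2d}\le(2\lambda)^{-1},
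\]
so the resulting isometry-invariant process $Y$ belongs to $\mathcal G_\lambda$. By \eqref{e:cost}, $\W(\Pi,Y)^2\le(c_d+\eps+o(1))\kappa^{d-2}$. Let $\lambda\to0$ and then $\eps\to0$.

\smallskip
{\it Lower bound in (2).} Put $\kappa=\sqrt{2\lambda}$. Let $Y$ satisfy \eqref{e:lin}, and realise $\Pi$ and $Y$ as the marginals of a plan $q$. Fix a smooth radial function $\chi\ge0$ with compact support in $\{0<|k|<1\}$. Constants may now depend on $\chi$, but not on $Y$ or $q$. Define
\[
\hat K(k)=\frac{\chi(k/\kappa)}{|k|},\qquad\xi=K*\Pi,\qquad\xi'=K*Y,\qquad\Psi=K*t(\xi),
\]
where $t(r)=\max\{-1,\min\{1,r\}\}$. The fields $\xi$ and $\xi'$ are centred. By scaling and \eqref{e:lin},
\[
\EE\xi^2+\EE\xi'^2\lesssim\kappa^{d-2},\qquad
\EE(t(\xi)-\xi)^2\le\EE\xi^4=o(\kappa^{d-2}),\qquad
\|\nabla^2\Psi\|_\infty\le\|\nabla^2K\|_{L^1}\lesssim\kappa .
\]
Taylor's formula gives
\[
2\bigl(\Psi(x)-\Psi(y)\bigr)\le|\nabla\Psi(x)|^2+(1+C\kappa)|x-y|^2 .
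\]
Integrate this against $q$ over $Q\times\R^d$. By mass transport, the evenness of $K$ and the Mecke formula,
\begin{equation}\label{e:low}
2\,\EE\bigl[t(\xi(0))\,(\xi(0)-\xi'(0))\bigr]\le\EE|\nabla\Psi(0;\Pi+\delta_0)|^2+(1+C\kappa)\cost(q).
\end{equation}
The extra point changes $\nabla\Psi(0)$ by at most $\|\nabla K\|_{L^2}\|K\|_{L^2}\lesssim\kappa^{d-1}$. Also $\|\nabla K\|_{L^1}\lesssim1$. So we may delete that point, and replace $t(\xi)$ by $\xi$ on both sides of \eqref{e:low}, with a total error $o(\kappa^{d-2})$. We have
\[
\EE\xi^2=\frac{\kappa^{d-2}}{(2\pi)^d}\int\frac{\chi^2}{|k|^2}\diff k,\qquad
\EE|\nabla K*\xi|^2=\frac{\kappa^{d-2}}{(2\pi)^d}\int\frac{\chi^4}{|k|^2}\diff k .
\]
For the cross term, let $\hat K_\pm=(|k|/\kappa)^{\pm1/2}\hat K$. Joint stationarity allows an even convolution kernel to be moved from one factor to the other. Hence, by \eqref{e:lin},
\[
\EE[\xi\xi']=\EE[(K_+*\Pi)(K_-*Y)]\le\|K_+\|_{L^2}\,\kappa^{-1}\|\nabla K_-\|_{L^2}
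=\frac{\kappa^{d-2}}{(2\pi)^d}\int\frac{\chi^2}{|k|}\diff k .
\]
Substituting in \eqref{e:low}, we find
\[
\liminf_{\lambda\to0}\frac{\mathsf c_{\rm lin}(\lambda)}{\kappa^{d-2}}\ge\frac1{(2\pi)^d}\int\frac{2\chi^2(1-|k|)-\chi^4}{|k|^2}\diff k .
\]
As $\chi^2$ increases to $(1-|k|)_+$, the right-hand side tends to \eqref{e:cd}.

\smallskip
{\it Proof of (1).} This is a version of the fluctuation argument in \cite{HPPS09}; see also \cite{DFHL24}. Let $0\ne\psi\in C_c^\infty(B_1)$ and $\psi_s=\psi(\cdot/s)$. Then
\[
Y(\psi_s)-\Pi(\psi_s)=\int\bigl(\psi_s(y)-\psi_s(x)\bigr)\diff q .
\]
By mass transport, the pairs with $|x-y|>R$ contribute at most $\eps_Rs^{d-1}$ in $L^1$, where $\eps_R\to0$ as $R\to\infty$. The other pairs contribute
\[
s^{-1}\int\nabla\psi(x/s)\cdot Z(\diff x)+O_{L^1}(R^2s^{d-2}),\qquad
Z(\diff x)=\int_{|y-x|\le R}(y-x)\,q(\diff x,\diff y).
\]
Since $Z$ is stationary and $\int\nabla\psi=0$, the mean ergodic theorem shows that the integral against $Z$ is $o(s^d)$ in $L^1$. Thus $\EE|Y(\psi_s)-\Pi(\psi_s)|=o(s^{d-1})$.

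If $\gap(Y)>0$, then \eqref{e:lin} gives $\EE|Y(\psi_s)-\int\psi_s|=O(s^{d/2-1})$. For $d\le2$ it follows that $\EE|\Pi(\psi_s)-\int\psi_s|=o(s^{d/2})$. This contradicts the central limit theorem for $\Pi$.
\end{proof}

\begin{proof}[Proof of \eqref{e:form}]
Each component of $\xi_n(x;\Pi)$ has the form $\xi=\delta f$, where $f$ is deterministic and $\|f\|_\infty+\|f\|_{L^2}^2\lesssim s^{-d}$. Let $t$ be the truncation at the levels $\pm\tau$, and put $J=\EE[t(\xi)^2Z^2]$. It suffices to show that $J\lesssim s^{-d}(\|Z\|^2+\|DZ\|^2)$. By \eqref{e:dual},
\[
J\le\EE[\xi\,t(\xi)Z^2]
=\EE\int f(y)\Bigl[Z^2D_yt(\xi)+t(\xi+f(y))\bigl(2ZD_yZ+(D_yZ)^2\bigr)\Bigr]\diff y .
\]
Now $|D_yt(\xi)|\le|f(y)|$ and $|t(\xi+f(y))|\le\min\{\tau,\,|t(\xi)|+\|f\|_\infty\}$. Therefore
\[
J\le\|f\|_{L^2}^2\|Z\|^2+2\|f\|_{L^2}\|DZ\|\bigl(J^{1/2}+\|f\|_\infty\|Z\|\bigr)+\tau\|f\|_\infty\|DZ\|^2 .
\]
Young's inequality and $\tau\le1$ complete the proof.
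\end{proof}

\section{Proof of Theorem~\ref{t:B}}

\begin{proof}[Proof of Theorem~\ref{t:B}]
Let $d\ge5$. In the construction above,
\[
|u|\le\sum_n2s_n\tau_n=2\sum_ns_n^{9/4-d/2}\lesssim\kappa^{1/4}.
\]
The assertion follows from Proposition~\ref{p:main} and Lemma~\ref{l:rule}, with $z=0$ and with $\kappa$ and $h$ small.

The case $d\le2$ is contained in Theorem~\ref{t:A}. Let $d=3$ and suppose that $\gap(Y)>0$. Take $0\le\psi\in C_c^\infty(B_1)$, $\psi\ne0$, and put $\psi_s=\psi(\cdot/s)$ and $F(\gamma)=\gamma(\psi_s)$. Constants below do not depend on $s$ or $p$. For $s\ge R$,
\begin{equation}\label{e:bdd}
|F(Y)-F(\Pi)|\lesssim s^{-1}\Pi(B_{2s}),\qquad\Gamma(F)(Y)\lesssim s^{-2}\Pi(B_{2s}).
\end{equation}
Let $p$ be an even integer with $4\le p\le s^3$, so that $\|\Pi(B_{2s})\|_{L^p}\lesssim s^3$. Let $m$ be a median of $F(Y)$. By approximation, the Poincar\'e inequality applies to $(F-m)_\pm^{p/2}$. Each of these functions vanishes with probability at least $1/2$, so
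\[
\EE|F(Y)-m|^p\lesssim p^2\,\EE\bigl[|F(Y)-m|^{p-2}\,\Gamma(F)(Y)\bigr].
\]
H\"older's inequality and \eqref{e:bdd} give $\|F(Y)-\int\psi_s\|_{L^p}\lesssim ps^{1/2}$.

All cumulants of $F(\Pi)$ are nonnegative. Its even central moments therefore dominate those of a Gaussian variable with the same variance. Using \eqref{e:bdd} again,
\[
p^{1/2}s^{3/2}\lesssim\Bigl\|F(\Pi)-\int\psi_s\Bigr\|_{L^p}\lesssim s^2+ps^{1/2}.
\]
For $p\sim s^{3/2}$ this says that $s^{9/4}\lesssim s^2$, which fails as $s\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{t:C}}

All random measures and plans in this section are jointly stationary on one probability space. Plans can then be added and composed. Costs add under sums, and their square roots are subadditive under composition. Let $g_t$ be the centred Gaussian density of covariance $tI$. We use the following fact.
\begin{itemize}
\item {\bf (smoothing inequality)} Let $\mu_0,\mu_1$ be locally square-integrable random measures with the same intensity $\iota$, and suppose that $\mu_1\ge\eps\Leb$. For every $\ell>0$ for which the right-hand side is finite, there is a plan $q$ with marginals $\mu_0,\mu_1$ such that
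\begin{equation}\label{e:smooth}
\cost(q)\lesssim\iota\ell^2+\frac1\eps\int_{\ell^2}^\infty\EE\bigl[(\mu_0-\mu_1)(g_t)^2\bigr]\diff t .
\end{equation}
\end{itemize}
This is a stationary form of a known comparison between the Wasserstein distance and the $H^{-1}$ norm \cite{Pey18,AST19}; see also \cite{LY24}. We include a proof after that of the theorem.

\begin{proof}[Proof of Theorem~\ref{t:C}]
Give the points of $\Pi$ independent uniform marks. Let $\mathcal P$ be the class of processes $\sum_{x\in\Pi}\delta_{x+z(x)}$, where $z$ is a measurable, translation-covariant function of the marked process and $\EE\sum_{x\in\Pi\cap Q}|z(x)|^2<\infty$.

\smallskip
{\it Step 1: every member of $\mathcal P$ is a limit of processes with a gap.} In $L^2$ of the Palm measure, $z$ can be approximated by functions
\[
z_1(x)=\Phi\Bigl(m_x,\ \sum_{y\ne x}\phi_1(y-x,m_y),\ \dots,\ \sum_{y\ne x}\phi_k(y-x,m_y)\Bigr),
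\]
with $\Phi\in C_b^\infty$ and $\phi_i\in C_c^\infty(\R^d\times[0,1])$. Choose $R\ge3$ so that the $\phi_i$ are supported in $B_{R-2}\times[0,1]$, and put
\[
z_2(x)=z_1(x)\int w(x-p)\,\theta\Bigl(\frac1N\sum_yw\Bigl(\frac{y-p}R\Bigr)\Bigr)\diff p .
\]
Then $z_2\to z_1$ in $L^2$ as $N\to\infty$.

We check that $z_2$ is an $L$-rule for some $L$. The vector $z_2(x)$ and its differential vanish unless $x+B_{R-2}$ contains at most $CN$ points. Call such a point $x$ active. For active $x$, Cauchy--Schwarz and $|\nabla w|^2\lesssim w$ give
\[
|\diff z_2(x)|^2\le C'\sum_{|y-x|\le3R}\bigl(|\diff y|^2+|\diff m_y|^2\bigr),
\]
with $C'$ independent of the configuration. A ball of radius $3R$ contains a bounded number of active points. Summing over $x$ proves the claim.

Now let the points of $T\Pi$ keep their marks, and apply Lemma~\ref{l:rule} to $T\Pi$ and $z_2$ with $h=\kappa$. This gives $Y_\kappa\in\bigcup_{\lambda>0}\mathcal G_\lambda$. Fix a bounded set and $\eps'>0$. By \eqref{e:cost} and mass transport, with probability tending to one as $\kappa\to0$, every point that starts or ends in this set is moved by $T$ by less than $\eps'$. Since $z_2$ is bounded and continuous, the natural plan between $Y_\kappa$ and $\sum_{x\in\Pi}\delta_{x+z_2(x)}$ has cost tending to zero.

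\smallskip
{\it Step 2: $X$ is a limit of members of $\mathcal P$.} Split each mark into several independent ones. They can be used to sample marked Poisson processes in the Voronoi cells of $\Pi$, and the union of these samples is independent of $\Pi$. In this way we realise the following as covariant functions of the marked process:
\begin{itemize}
\item a copy of $X$, split by independent thinning as $X_1+X_2$, where $X_2$ has intensity $\eps\in(0,1)$;
\item the Voronoi tessellation of a Poisson process of intensity $r^{-d}$.
\end{itemize}
These two objects, $\Pi$ and the unused marks are independent.

In each cell $V$, select $\min\{\Pi(V),X_1(V)\}$ points of $\Pi$ uniformly at random. Move them onto the same number of points of $X_1$ in $V$, taken in lexicographic order. Let $\Lambda$ consist of the points of $\Pi$ that are not moved, and $\Xi$ of the points of $X_1$ that receive no point. Displacements are bounded by cell diameters, so
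\[
X'=(X_1-\Xi)+\Lambda\in\mathcal P,\qquad\text{while}\qquad X=(X_1-\Xi)+X_2+\Xi .
\]
It remains to transport $\Lambda$ cheaply to $X_2+\Xi$.

Let $\mathcal A$ denote averaging over cells. Put
\[
\nu=\Pi-X_1-\eps\Leb,\qquad\varphi=\eps+\mathcal A\nu .
\]
Then $\mathcal A\Lambda=\varphi_+$ and $\mathcal A\Xi=\varphi_-$. The bound \eqref{e:V} extends to $\psi\in L^1\cap L^2$ and gives, uniformly in $\eps$,
\begin{equation}\label{e:nu}
\EE\,\nu(\psi)^2\lesssim\|\psi\|_{L^2}^2,\qquad\Var X_2(\psi)\lesssim\eps\|\psi\|_{L^2}^2 .
\end{equation}
We use three plans. In each estimate $\eps$ is fixed, $\ell=\eps^{-1/d}$, and $r\to\infty$.

(a) {\it From $\varphi_-\Leb$ to $\Xi$.} Let $V_0$ be the cell containing $0$. Since $\varphi_-\le(\mathcal A\nu)^2/\eps$, transport inside the cells costs at most
\[
\EE\bigl[(\operatorname{diam}V_0)^2\varphi_-(0)\bigr]\lesssim\frac1\eps\,\EE\frac{(\operatorname{diam}V_0)^2}{|V_0|}\lesssim\frac{r^{2-d}}\eps=o(1).
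\]
Here we used scaling and the finite second moment of the diameter of a typical Poisson--Voronoi cell. In the same way, $\EE\varphi_-(0)=o(1)$.

(b) {\it From $\eps\Leb$ to $X_2$.} We have $\int_{\ell^2}^\infty\|g_t\|_{L^2}^2\diff t\lesssim\ell^{2-d}$. By \eqref{e:smooth} and \eqref{e:nu}, the cost is $O(\eps\ell^2+\ell^{2-d})=O(\eps^{1-2/d})$.

(c) {\it From $\Lambda$ to $(\eps+\varphi_-)\Leb$.} Both measures have intensity $\iota=\eps+o(1)$, and their difference is $(\Lambda-\mathcal A\Lambda)+\mathcal A\nu$. Given the cells and the numbers $\Lambda(V)$, the points of $\Lambda$ are independent and uniform in their cells. Hence
\[
\EE(\Lambda-\mathcal A\Lambda)(g_t)^2\le\iota\|g_t\|_{L^2}^2,\qquad
\EE(\mathcal A\nu)(g_t)^2=\EE\,\nu(\mathcal Ag_t)^2\lesssim\EE\|\mathcal Ag_t\|_{L^2}^2 .
\]
The last quantity is at most $\|g_t\|_{L^2}^2$. It tends to zero, because $V_0$ contains any given ball with probability tending to one. By \eqref{e:smooth} and dominated convergence, the cost is $O(\eps^{1-2/d})+o(1)$.

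Compose (c) with the sum of (a) and (b), and leave $X_1-\Xi$ in place. This gives
\[
\limsup_{r\to\infty}\W(X',X)^2\lesssim\eps^{1-2/d}.
\]
Since $d\ge3$, the right-hand side tends to zero with $\eps$. Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{e:smooth}]
Moving $\mu_i$ to the smooth density $\rho_i=g_{\ell^2}*\mu_i$ costs $d\iota\ell^2$. Let $I$ be the integral in \eqref{e:smooth}. We have $\int_{\ell^2}^\infty e^{-t|k|^2}\diff t=e^{-\ell^2|k|^2}|k|^{-2}$. The spectral theorem for translations therefore defines a smooth stationary field $E=\nabla\Delta^{-1}(\rho_0-\rho_1)$ with $\EE|E(0)|^2=I$.

Put $\rho_t=(1-t^2)\rho_0+t^2\rho_1$ and $v_t=2tE/\rho_t$. Then
\[
\partial_t\rho_t+\dv(\rho_tv_t)=0,\qquad\rho_t|v_t|^2\le4|E|^2/\eps .
\]
Run the flow of $v_t$ from $\{\rho_0>0\}$, up to a possible explosion time. The surviving mass at time $t$ has density at most $\rho_t$. By mass transport, the expected action per unit volume is at most $4I/\eps$. Hence almost no trajectory explodes. The image of $\rho_0$ at time $1$ is at most $\rho_1$ and has the same intensity, so it equals $\rho_1$. The cost of this plan is at most $4I/\eps$.
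\end{proof}

\section{Concluding remark}

\begin{rem}[variance of linear statistics \& spectral gap]
Condition \eqref{e:lin} says that the structure factor is at most $|k|^2/\kappa^2$, where $\kappa^2=2\lambda$. To meet it, the Poisson density mode of frequency $k$ must be damped by the factor $\min\{1,|k|/\kappa\}$, and \eqref{e:cd} is the price of this damping. Theorem~\ref{t:A} shows that for $d\ge3$, to leading order as $\lambda\to0$, the same price buys the Poincar\'e inequality for all cylinder functions. In this sense the variance obstruction of \cite{Suz24} is the only one near the Poisson process. We do not claim that \eqref{e:lin} implies a gap for a given process.

Two questions remain open here. Theorem~\ref{t:B} does not decide whether bounded displacements suffice when $d=4$, where the moment comparison gives no contradiction and our bounds on $|u_n|$ are not summable. Theorem~\ref{t:C} gives no rate for $\lambda$ in terms of $\eps$.
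\end{rem}

\end{document}
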